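# Optimal Functional Noise for Reward-Private Policies in Continuous Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much return must be lost when a policy is released under differential privacy for the reward function. Every decision problem with a linear objective has a natural norm on rewards. We prove that Gaussian process noise is optimal for all neighbor relations, up to a factor independent of the dimension, if and only if this norm has finite cotype. The lower bound holds against every private mechanism, including those that release only a decision. The cotype condition holds in every episodic Markov decision process with finitely many actions, whatever its state space. For rewards that are neighbors in the supremum norm, we express the optimal regret through the transition kernel, up to a polynomial in the horizon and the number of actions and a factor $\sqrt{\ln(1/\delta)}$. Adding functional noise to the Q-function attains this regret. The result identifies exactly the environments in which reward privacy has a finite cost.

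## 1 Introduction

A policy carries information about the reward it optimizes, and inverse reinforcement learning can extract that information [NR00]. Wang and Hegde [WH19] proposed to make neighboring reward functions indistinguishable by perturbing the value function with the Gaussian process mechanism of Hall, Rinaldo and Wasserman [HRW13]. They sought a guarantee that survives any number of queries in a continuous state space. Their utility analysis covers only finite state spaces, which leaves two questions. In which environments does such a guarantee have a finite cost? Is Gaussian noise the right way to obtain it?

There is reason to doubt the second point, since choosing a policy can be much easier than publishing a reward. Among $N$ arms, the exponential mechanism [MT07] loses $O(\ln N/\epsilon)$, whereas Gaussian noise that hides all the rewards has size $\Omega(\sqrt N/\epsilon)$.

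We show that this example is, in a precise sense, the only obstruction. Measure a reward by the difference between its best and worst returns. If this norm does not contain the spaces $\ell_\infty^N$ uniformly, that is, if it has finite cotype, then no private mechanism beats the best Gaussian noise by more than a dimension-free factor (Theorem 4). Otherwise the gap is unbounded (Proposition 9). Under finite cotype, deciding privately is therefore as hard as estimating the whole reward privately.

In a Markov decision process the cotype constant is bounded in terms of the horizon and the number of actions (Corollary 10). For the neighbor relation of [WH19], an adaptive algorithm is optimal up to polynomial factors in these two parameters. Its regret is governed by a $\chi^2$-type distance between the transition laws of different actions (Theorem 11).

**Related Works.** Balle, Gomrokchi and Precup [BGP16] study private policy evaluation. Benvenuti et al. [BHF+23] bound the cost of perturbing rewards in finite models. Work on private exploration [VBKW20, HZ26] protects a single user's trajectory, which is a different neighbor relation.

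For *estimation* of linear queries, instance-wise optimality originates with Hardt and Talwar [HT10]. Correlated Gaussian noise is optimal or nearly optimal for $\ell_2$ and $\ell_\infty$ error [NTZ13, ENU20], and for unbiased estimation in $\ell_p$ with $p\ge2$ [NT23]. These bounds do not constrain a mechanism that outputs only a maximizer. For *optimization*, objective noise appears in [HRRU14] and Gaussian width upper bounds in [TTZ14]. The closest instance-wise lower bound we know is that of Hladík and Tětek [HT24], for spanning trees under pure privacy.

Our proof follows the fingerprinting idea [BUV14] of bounding the correlation between a random input and the output. It borrows two further ideas. The potential in Lemma 6 adapts a renorming used for Banach lattices [FJ74]. Lemma 8 uses the softmax coupling of Hua, Song and Tudose [HST26], who also combine it with Caffarelli's contraction theorem.

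## 2 Preliminaries

### 2.1 Markov Decision Process and Planning

An episodic Markov decision process (MDP) has standard Borel state spaces $\mathcal S_1,\dots,\mathcal S_{H+1}$, a set of $m\ge2$ actions, an initial law $\rho_0$, and kernels $P_h(\cdot\mid s,a)$. These are public. A reward $r$ consists of bounded Borel functions $r_h$ on $\mathcal S_{h+1}$. A randomized Markov policy $\pi$ has return $J_\pi(r)=\mathbb E_\pi\sum_{h\le H}r_h(s_{h+1})$. We write $d_h^\pi$ for the law of $s_h$ and $P_hf(s,a)=\int f\,dP_h(\cdot\mid s,a)$. State–action rewards are included by replacing $s_{h+1}$ with $(s_h,a_h,s_{h+1})$.

More generally, a *planning problem* consists of a vector space $\mathcal R$ of rewards, a measurable space $\Pi$ of policies, and linear functionals $J_\pi$ on $\mathcal R$. Each map $\pi\mapsto J_\pi(r)$ is bounded and measurable. Define
$$\mathrm{Reg}(r,\pi)=\sup_{\pi'}J_{\pi'}(r)-J_\pi(r),\qquad \|r\|=\sup_\pi J_\pi(r)-\inf_\pi J_\pi(r).$$
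Then $\|\cdot\|$ is a seminorm, and
$$\mathrm{Reg}(r,\pi)\le\mathrm{Reg}(r+x,\pi)+\|x\|.\tag{1}$$
Let $X$ be the completion of $\mathcal R$ modulo vectors of seminorm zero. We assume that $X$ is separable. Every separable Banach space arises in this way, with $\Pi$ a dual ball.

In an MDP, $\mathcal R$ may be any linear space of rewards. All state laws are dominated by $m^H$ times those of the uniform policy. This gives separability, and we regard policies as elements of the corresponding $L_1$ spaces.

**Definition 1.** The seminorm has *cotype* $q\in[2,\infty)$ with constant $C\ge1$ if, for every finite family $(x_i)$ and independent uniform signs $\varepsilon_i$,
$$\Big(\sum_i\|x_i\|^q\Big)^{1/q}\le C\,\mathbb E\Big\|\sum_i\varepsilon_ix_i\Big\|.$$

By Jensen's inequality, independent symmetric random vectors $Z_i$ then satisfy
$$\Big(\sum_i(\mathbb E\|Z_i\|)^q\Big)^{1/q}\le C\,\mathbb E\Big\|\sum_iZ_i\Big\|.\tag{2}$$
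By symmetrization, (2) holds with $2C$ for independent centered vectors.

### 2.2 Differential Privacy

Fix a convex symmetric set $K\subseteq\mathcal R$. Rewards $r,r'$ are *neighbors* if $r-r'\in K$. A mechanism maps rewards to random policies, measurably on each finite-dimensional subspace.

**Definition 2.** A mechanism $M$ is $(\epsilon,\delta)$-differentially private if $\mathbb P(M(r)\in A)\le e^\epsilon\,\mathbb P(M(r')\in A)+\delta$ for all neighbors $r,r'$ and all events $A$. The optimal regret is the following infimum over such mechanisms:
$$\mathrm{Opt}=\inf_M\sup_{r\in\mathcal R}\mathbb E\,\mathrm{Reg}(r,M(r)).$$

Throughout, $0<\epsilon,\delta<1$ and $\sigma=\sqrt{2\ln(1.25/\delta)}/\epsilon$. The $g_i$ are independent standard Gaussians, and $|\cdot|$ is the Euclidean norm.

**Proposition 3** (Gaussian mechanism [HRW13, DR14, DRS22]). *Adding $\sigma\Delta g_i$ to the coordinates of a finite or infinite sequence of $\ell_2$-sensitivity $\Delta$ is $(\epsilon,\delta)$-differentially private. The same holds for $H$ adaptively chosen such sequences if the noise is multiplied by $\sqrt H$.*

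A *functional noise* is a series $Z=\sum_ig_ie_i$ with $e_i\in X$ that converges in $L_1(X)$. It *covers* $K$ if $K$ lies in the unit ball $\{\sum_ia_ie_i:|a|\le1\}$ of its reproducing kernel Hilbert space. Let
$$\Gamma=\inf\{\mathbb E\|Z\|:Z\text{ covers }K\}\in[0,\infty].$$

## 3 Optimal Differentially Private Planning

### 3.1 The Algorithms

The first algorithm is the standard one, and applies to every planning problem.

> **Algorithm 1: Functional noise on the reward**
> 1. Draw a functional noise $Z$ that covers $K$, with $\mathbb E\|Z\|$ arbitrarily close to $\Gamma$.
> 2. Return a policy that is optimal for $r+\sigma Z$, up to an arbitrarily small slack.

The differences $J_\pi-J_{\pi'}$ extend continuously to $X$, and separability allows step 2 to search a fixed countable set of policies.

The second algorithm is for an MDP in which $\mathcal R$ contains all bounded rewards and $K=\{r:\max_h\|r_h\|_\infty\le1\}$. For a probability measure $\nu$ on $\mathcal S_{h+1}$, put
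$$\chi_{h,\nu}(s)=\max_{a,a'}\ \sup\Big\{P_hf(s,a)-P_hf(s,a'):\ f\text{ bounded},\ \int f^2d\nu\le1\Big\}.$$
This is the largest $L_2(\nu)$ norm of the density of $P_h(\cdot\mid s,a)-P_h(\cdot\mid s,a')$. It is infinite if some such density does not exist.

Call a law $d$ on $\mathcal S_h$ *enforceable* if, for every $\zeta>0$, some reward supported on the steps before $h$ forces every policy of regret at most $1$ to satisfy $\|d_h^\pi-d\|_1\le\zeta$. In particular, $\rho_0$ is enforceable. Define
$$\Lambda=\max_{h\le H}\ \sup_{d\text{ enforceable on }\mathcal S_h}\ \inf_\nu\int\chi_{h,\nu}(s)\,d(ds).$$
This number depends only on the public dynamics.

> **Algorithm 2: Functional noise on the Q-function**
> 1. Compute the optimal value functions $V_h^*$, with $V^*_{H+1}=0$. Put $W_h=r_h+V_{h+1}^*$, so that $Q_h^*=P_hW_h$. Set $d_1=\rho_0$.
> 2. For $h=1,\dots,H$:
>    - Using only $d_h$ and $P_h$, choose $\nu$ with $\int\chi_{h,\nu}\,dd_h\le2\Lambda$, and an orthonormal basis $(e_i)$ of $L_2(\nu)$ consisting of bounded functions.
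>    - Release $w_i=\int W_he_i\,d\nu+H^{3/2}\sigma g_i$, with fresh $g_i$.
>    - Let $\pi_h(s)$ maximize $\hat Q_h(s,a)=\sum_iw_i\,(P_he_i(s,a)-P_he_i(s,1))$ over $a$.
>    - Let $d_{h+1}$ be the law reached from $d_h$ under $\pi_h$.
> 3. Return $(\pi_1,\dots,\pi_H)$.

**Insight into the algorithm design.** Algorithm 2 adds white noise to the value function. The transition kernel averages it into a Gaussian process on state–action pairs, so the value function need not be smooth. The noise at each step is fitted to the states that the already released decisions reach. The entire policy is released, and querying it costs no further privacy.

### 3.2 Privacy, Utility, and Optimality of the Algorithms

**General planning problems.** The lower bound has three components. First, we choose a Gaussian prior on rewards by minimizing a superadditive potential over the noises that cover $K$. Second, we show that privacy makes the covariance of the posterior mean small in every direction of $K$. Third, we convert this information about covariance into a bound on the norm of the posterior mean.

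**Theorem 4.** *Suppose that $\|\cdot\|$ has cotype $q$ with constant $C$. Set $b=1/(11C)$ if $q=2$, and $b=(24C)^{-q(q+1)/2}$ if $q>2$. For every convex symmetric $K$ and every $\delta\le10^{-3}\min(\epsilon^2,b^4)$,*
$$10^{-5}\min\Big(b,\frac{b^3}{\epsilon}\Big)\frac{\Gamma}{\epsilon}\ \le\ \mathrm{Opt}\ \le\ \sqrt{2\ln(1.25/\delta)}\,\frac{\Gamma}{\epsilon}.$$
*Algorithm 1 gives the upper bound. In particular, if any private mechanism has finite worst-case regret, then Gaussian noise does.*

We state four supporting lemmas, under the hypotheses of the theorem, and prove them in Appendix A.

Let $K_0\subseteq K$ be finite and symmetric, and identify its span $E$ with $\mathbb R^n$. For $\Sigma\succeq0$, let $\ell(\Sigma)=\mathbb E\|Z\|$ with $Z\sim\mathcal N(0,\Sigma)$. Call $\Sigma\succ0$ *admissible* if $v^T\Sigma^{-1}v\le1$ for all $v\in K_0$. Let $\Gamma(K_0)$ be the infimum of $\ell$ over admissible matrices.

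**Lemma 5.** $\Gamma\le\sup_{K_0}\Gamma(K_0)$.

Removing a substantial part of a covariance may barely change $\ell$. We therefore work with the potential
$$F(\Sigma)=\sup\Big\{\sum_i\ell(\Sigma_i)^q:\ \Sigma_i\succeq0,\ \sum_i\Sigma_i\preceq\Sigma\Big\},$$
where the families are finite.

**Lemma 6.** *We have $\ell^q\le F\le C^q\ell^q$ and $F(t\Sigma)=t^{q/2}F(\Sigma)$. The potential is superadditive, $F(\Sigma+\Sigma')\ge F(\Sigma)+F(\Sigma')$, and hence monotone. The map $B\mapsto F(BB^T)$ is convex.*

Let $G\sim\mathcal N(0,I)$. Call a mechanism *positive* if it has finitely many outputs, whose probabilities are bounded below by a positive constant uniformly in the input.

**Lemma 7.** *Suppose that $I$ is admissible and that $M$ is a positive mechanism on $E$, private for the neighbor set $\operatorname{conv}K_0$. Put $k=\lceil900\epsilon^2/b^4\rceil$ and $t=30\epsilon\sqrt k/b$. There is a random vector $U\in\operatorname{conv}K_0$, independent of $G$, such that*
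$$y=M(G/t+U),\qquad Y=\mathbb E[G\mid y],\qquad D=\mathbb E\,YY^T$$
*satisfy $v^TDv\le b^2$ for all $v\in K_0$.*

**Lemma 8.** *Let $y$ be the output of a positive mechanism on input $G$. Put $Y=\mathbb E[G\mid y]$ and $D=\mathbb E\,YY^T$. If $F(I)-F(I-D/2)\le qb^2F(I)$, then $\mathbb E\|Y\|\le\ell(I)/4$.*

*Proof of Theorem 4.* A neighbor of $r$ has the form $r+\sum_ia_ie_i$ in $X$, with $|a|\le1$. Algorithm 1 is thus private by Proposition 3. By (1), its expected regret is at most $\sigma\mathbb E\|Z\|$ plus the slack.

For the lower bound, fix $K_0$ with $\Gamma(K_0)>0$. Suppose that for every $\zeta>0$ some mechanism $M$ on $E$, private for $\operatorname{conv}K_0$, satisfies
$$\mathbb E\,\mathrm{Reg}(r,M(r))\le R+\zeta(1+|r|^2)\qquad\text{for all }r\in E.\tag{3}$$
We prove that
$$R\ge10^{-5}\min(b,b^3/\epsilon)\,\Gamma(K_0)/\epsilon.\tag{4}$$
The theorem then follows from Lemma 5.

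The functionals $J_\pi|_E$ form a bounded set. Round the output to a fine finite net of policies, and with small probability replace it by a uniform element of the net. This preserves privacy and hypothesis (3), so we may assume that $M$ is positive.

For $v\in K_0$, the laws of $M(v/2)$ and $M(-v/2)$ have overlap at least $e^{-\epsilon}(1-\delta)\ge1/4$. Every policy satisfies $\mathrm{Reg}(v/2,\pi)+\mathrm{Reg}(-v/2,\pi)=\|v\|/2$. Letting $\zeta\to0$ gives
$$\|v\|\le16R.\tag{5}$$

Choose an admissible matrix whose potential is at most $1+b^2$ times the infimum over admissible matrices. Change coordinates so that this matrix is $I$. This choice does not depend on $M$.

Take $U,y,Y,D$ from Lemma 7. Then $(1+b^2)(I+D)^{-1}$ is also admissible. Since $0\preceq D\preceq I$, we have $(I+D)^{-1}\preceq I-D/2$. Therefore
$$F(I)\le(1+b^2)^{1+q/2}F(I-D/2).$$
As $1+q/2\le q$, this yields $F(I-D/2)\ge(1-qb^2)F(I)$. Lemma 8 gives $\mathbb E\|Y\|\le\ell(I)/4$.

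By symmetry, $\mathbb E\sup_\pi J_\pi(G)=\ell(I)/2$. For any fixed policy $\pi_0$,
$$\mathbb E J_y(G)=\mathbb E\,(J_y-J_{\pi_0})(Y)\le\mathbb E\|Y\|.$$
Hence $\mathbb E\,\mathrm{Reg}(G/t,y)\ge\ell(I)/(4t)\ge\Gamma(K_0)/(4t)$.

By (1), (3) and (5), the same expectation is at most $17R+O(\zeta)$, where the implied constant does not depend on $M$. Thus
$$R\ge\frac{\Gamma(K_0)}{68t}=\frac{b\,\Gamma(K_0)}{2040\,\epsilon\sqrt k}.$$
Finally, $\sqrt k\le31\max(1,\epsilon/b^2)$, which proves (4). ∎

The cotype hypothesis is necessary. The next two statements are proved in Appendix B.

**Proposition 9.** *If $\|\cdot\|$ has no finite cotype, then for every $\epsilon,\delta$ there are convex symmetric sets $K$ for which $\mathrm{Opt}\le1/\delta$ while $\Gamma$ is arbitrarily large.*

**Markov decision processes.** An MDP has *concentrability* $\kappa$ if there is a policy $\pi_0$ such that, at every step, the state–action law of every policy is at most $\kappa$ times that of $\pi_0$. One can always take $\kappa=m^H$.

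**Corollary 10.** *In an MDP with concentrability $\kappa$, Theorem 4 holds with $q=2$ and $C=3H\sqrt\kappa$, for every reward space and every convex symmetric $K$.*

For the supremum norm, Algorithm 2 removes the dependence on $\kappa$. The proof is in Appendix C.

**Theorem 11.** *Let $\mathcal R$ consist of all bounded rewards, with neighbors at supremum distance at most $1$. There is a universal $c>0$ such that, for every MDP and every $\delta\le c\min(\epsilon^2,m^{-2})$,*
$$\frac{c}{\sqrt m\,(1+m\epsilon)}\cdot\frac\Lambda\epsilon\ \le\ \mathrm{Opt}\ \le\ 8H^{5/2}\sqrt{\ln m\,\ln(1.25/\delta)}\cdot\frac\Lambda\epsilon .$$
*Algorithm 2 gives the upper bound. In particular, $\mathrm{Opt}$ is finite exactly when $\Lambda$ is.*

### 3.3 Discussion

**Estimation.** By (1), a private estimate of $r$ with expected error $R$ in $\|\cdot\|$ yields a private policy with expected regret at most $R$, up to an arbitrarily small slack. Theorem 4 therefore also shows that Gaussian noise is optimal for releasing an element of any separable Banach space of finite cotype.

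**The factor $\sqrt{\ln(1/\delta)}$.** This factor cannot be added to the lower bound in general, as Laplace noise in one dimension shows. It disappears under $\rho$-zero-concentrated privacy [BS16] when $\rho\le b^4/36$. In that case (6) in Appendix A holds directly with $k=1$, $U=0$ and $\eta=\sqrt\rho$. Taking $t=6\eta/b$, the same proof places the optimal regret between $b\Gamma/(24\sqrt\rho)$ and $\Gamma/\sqrt{2\rho}$.

**The factor $\sqrt\kappa$.** Consider $N$ arms with the supremum neighbor relation, so that $H=1$ and $\kappa=N$. If a noise covers all sign vectors, averaging over signs shows that some coordinate vector has reproducing kernel norm at most $N^{-1/2}$. Hence $\Gamma\ge\sqrt{2N/\pi}$, while the exponential mechanism gives $\mathrm{Opt}\le2\ln N/\epsilon$. For small $\epsilon$, the dependence on $\kappa$ in Corollary 10 is thus sharp up to a logarithm.

**Scope.** The dynamics are known, and we make no claim about running time. Regret is measured in the worst case over a linear space of rewards. A small public bound on the rewards can permit smaller regret.

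## 4 Examples

We evaluate $\Lambda$ in three settings. The privacy parameters are those of Theorem 11.

**Arbitrary state–action rewards.** Let the next state record $(s,a)$. Write $\nu_{s,a}$ for the $\nu$-mass of that record and $\nu_s=\sum_a\nu_{s,a}$. Then
$$\chi_{1,\nu}(s)^2\ge\max_{a\ne a'}\big(\nu_{s,a}^{-1}+\nu_{s,a'}^{-1}\big)\ge2m/\nu_s .$$
With $n$ equally likely initial states, Jensen's inequality gives $\Lambda\ge\sqrt{2mn}$. If $\rho_0$ has no atoms, then $\nu_s=0$ almost everywhere and $\Lambda=\infty$. No private mechanism then has finite worst-case regret. In the episodic model, the aim of [WH19] therefore requires some restriction on the rewards.

**State rewards and noisy motion.** In the test environment of [WH19], the agent moves left or right in $[0,1]$ by a uniform amount in $[0,1/4]$, and stops at the endpoints. Let $\nu$ be half of Lebesgue measure plus mass $1/4$ at each endpoint. Every transition density is at most $8$, so $\Lambda\le4$. The cost of privacy is finite over all bounded measurable state rewards.

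**High dimensions.** On the torus $(\mathbb R/\mathbb Z)^n$, let $\rho_0$ be uniform and $s'=s+u_a+\xi$, where $\xi$ has a bounded density $p$. Then
$$\Lambda=\max_{a,a'}\|p(\cdot-u_a)-p(\cdot-u_{a'})\|_{L_2}.$$
Lebesgue measure gives the upper bound. For the lower bound, let $T$ be the maximizing difference. Testing with $T(\cdot-s)$ gives $\chi_{1,\nu}(s)\ge\|T\|_{L_2}^2\big(\int T(x-s)^2\,d\nu(x)\big)^{-1/2}$, and Jensen's inequality in $s$ finishes the argument. If $\xi$ is uniform on a cube of side $w$ and two actions lead to disjoint cubes, then $\Lambda=\sqrt2\,w^{-n/2}$. The exponential dependence on dimension binds every mechanism.

## 5 Conclusion

Finite cotype is the exact condition under which Gaussian functional noise is optimal for private planning with every neighbor relation. Episodic MDPs with finitely many actions satisfy it, so a state space of any size admits a characterization of the cost of reward privacy. For the supremum norm, the cost is governed by how sharply the actions separate the laws of the next state.

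## A Proofs of Lemmas 5–8

*Proof of Lemma 5.* Assume that $\Gamma'=\sup_{K_0}\Gamma(K_0)$ is finite, and take a sequence $(v_i)$ dense in $K$. On $E_n=\operatorname{span}(v_1,\dots,v_n)$, choose $\Sigma_n$ admissible for $\{\pm v_1,\dots,\pm v_n\}$ with $\ell(\Sigma_n)\le\Gamma'+1/n$. The inner products $Q_n(x,x')=x^T\Sigma_n^{-1}x'$ satisfy $|Q_n(v_i,v_j)|\le1$. A subsequence therefore converges to a positive semidefinite form $Q$ on $\bigcup_nE_n$.

By Jensen's inequality, every $Q_n$-orthonormal family satisfies $\mathbb E\|\sum_ig_ix_i\|\le\Gamma'+1/n$. A family of one vector gives, in the limit, $\|x\|\le\sqrt{\pi/2}\,\Gamma'Q(x,x)^{1/2}$. Thus $Q$-null vectors vanish in $X$.

Apply Gram–Schmidt to $(v_i)$ with respect to $Q$, discarding null vectors, to obtain $(e_i)$. The $Q_n$-Gram matrix of $e_1,\dots,e_j$ tends to the identity, so $\mathbb E\|\sum_{i\le j}g_ie_i\|\le\Gamma'$ for every $j$. If these sums were not Cauchy in $L_1(X)$, infinitely many disjoint blocks would have expected norm bounded below, contradicting (2). Hence $Z=\sum_ig_ie_i$ converges and $\mathbb E\|Z\|\le\Gamma'$.

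The set $\{\sum_ia_ie_i:|a|\le1\}$ is weakly compact, hence closed. It contains every $v_i$, so $Z$ covers $K$. ∎

*Proof of Lemma 6.* The function $\ell$ is monotone by Jensen's inequality. Applying (2) to independent Gaussians with covariances $\Sigma_i$ gives $F\le C^q\ell^q$. The lower bound, homogeneity and superadditivity follow from the definition.

For convexity, note that $\sum_i\Sigma_i\preceq BB^T$ holds exactly when $\Sigma_i=BU_iU_i^TB^T$ for some matrices with $\sum_iU_iU_i^T\preceq I$. For the forward direction, take $U_i=B^+\Sigma_i^{1/2}$, where $B^+$ is the pseudoinverse. Therefore
$$F(BB^T)=\sup\Big\{\sum_i(\mathbb E\|BU_iG\|)^q:\ \sum_iU_iU_i^T\preceq I\Big\},$$
which is a supremum of convex functions of $B$. ∎

*Proof of Lemma 7.* Let $p_x$ be the law of $M(G/t+x)$. For nonnegative vectors, write $\mathrm{Hel}(p,p')=|\sqrt p-\sqrt{p'}|$. Put $\eta=5\epsilon/\sqrt k$. The choice of $k$ gives $\eta\le b^2/6$ and $\delta\le\epsilon^2/k$. We first find $U$ such that
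$$\mathrm{Hel}(\mathbb E\,p_{U+v/k},\,\mathbb E\,p_U)\le\eta\qquad\text{for all }v\in K_0.\tag{6}$$

For $x\in\operatorname{conv}K_0$, let $u_x$ be the ratio $p_x/p_0$ clipped to $[e^{-\epsilon},e^\epsilon]$. Privacy gives $\|p_x-u_xp_0\|_1\le2\delta$.

Fix a distribution $\lambda$ on $K_0$. Let $\xi_1,\dots,\xi_k$ be independent, each equal to $0$ with probability $1/2$ and otherwise to $v/k$ with $v\sim\lambda$. Put $U=\xi_2+\dots+\xi_k$ and $w(x)=\mathbb E\,u_{x+U}$.

Consider one output coordinate. The variable $u_{\xi_1+\dots+\xi_k}$ has variance at most $\sinh^2\epsilon$. Its centered conditional expectations given the individual $\xi_i$ are orthogonal and identically distributed. Bessel's inequality gives
$$\tfrac14\,\mathbb E_{v\sim\lambda}\big(w(v/k)-w(0)\big)^2\le\operatorname{Var}w(\xi_1)\le\sinh^2(\epsilon)/k .$$
For $z,z'\ge e^{-\epsilon}$ we have $(\sqrt z-\sqrt{z'})^2\le e^\epsilon(z-z')^2/4$. Summing against $p_0$,
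$$\mathbb E_{v\sim\lambda}\,\mathrm{Hel}^2\big(w(v/k)p_0,\,w(0)p_0\big)\le e^\epsilon\sinh^2(\epsilon)/k\le4\epsilon^2/k.$$
Since $\mathrm{Hel}^2$ is at most the $\ell_1$ distance, undoing the clipping moves each argument by at most $\sqrt{2\delta}$. The root mean square of the left side of (6) under $\lambda$ is thus at most $2\epsilon/\sqrt k+2\sqrt{2\delta}\le\eta$.

The mean square is linear in $\lambda$. It is continuous and convex in the law of $U$, which ranges over distributions on a fixed finite subset of $\operatorname{conv}K_0$. The minimax theorem gives a single law of $U$ satisfying (6).

Now let $\theta=t/k=6\eta/b\le b$. Shifting $U$ by $v/k$ is the same as shifting $G$ by $\theta v$. As $|v|\le1$, the likelihood ratio of the two laws in (6) is
$$L(y)=\mathbb E\big[e^{\theta\langle v,G\rangle-\theta^2|v|^2/2}\,\big|\,y\big]\ge e^{\theta\langle v,Y\rangle-\theta^2/2}.$$
Using $\sqrt L-1\ge\frac12\ln L$ and $\mathbb E(\sqrt L-1)^2\le\eta^2$, we get $\mathbb E(\langle v,Y\rangle-\theta/2)_+^2\le4\eta^2/\theta^2$. The same holds for $-v$. Consequently,
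$$\sqrt{v^TDv}\le\theta/2+\sqrt8\,\eta/\theta\le b.\qquad∎$$

*Proof of Lemma 8.* Write $\ell=\ell(I)$, $p_j=\mathbb P(y=j)$ and $Y_j=\mathbb E[G\mid y=j]$.

Suppose first that $q=2$. The decomposition $D=\sum_jp_jY_jY_j^T$ and Lemma 6 give
$$\frac2\pi\,\mathbb E\|Y\|^2\le F(D)=2F(D/2)\le2\big(F(I)-F(I-D/2)\big)\le4b^2C^2\ell^2 .$$
Thus $\mathbb E\|Y\|\le\sqrt{2\pi}\,\ell/11\le\ell/4$.

For $q>2$ we use two published results.

- *Caffarelli's theorem* [Caf00]. A probability measure with a log-concave density relative to $\mathcal N(0,I)$ is the image of $\mathcal N(0,I)$ under a $1$-Lipschitz gradient of a convex function.
- *Pisier's inequality* [Pis86]. For Lipschitz $f:\mathbb R^n\to\mathbb R^n$, any seminorm, and an independent copy $G'$ of $G$, we have $\mathbb E\|f(G)-\mathbb Ef(G)\|\le\frac\pi2\,\mathbb E\|\nabla f(G)\,G'\|$.

**Step 1: making the posteriors log-concave.** This step is the argument of [HST26, Proposition 3.3]. Let $\mu_j(G)=\mathbb P(y=j\mid G)\ge c_0>0$. Over affine functions $\lambda_j$ with $\lambda_1=0$, minimize
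$$\mathbb E\Big[\ln\sum_je^{\lambda_j(G)}-\sum_j\mu_j(G)\lambda_j(G)\Big].$$
The integrand is at least $c_0\max_j|\lambda_j(G)|$, so a minimizer exists. Put $\tilde\mu_j=e^{\lambda_j}/\sum_ie^{\lambda_i}$ at the minimizer. The first-order conditions, together with $\sum_j\tilde\mu_j=1$, give
$$\mathbb E\,\tilde\mu_j(G)=p_j,\qquad\mathbb E\,[G\tilde\mu_j(G)]=p_jY_j.$$

Each $\tilde\mu_j$ is log-concave. Let $T_j$ be the Caffarelli map for the density $\tilde\mu_j/p_j$. Then $0\preceq\nabla T_j\preceq I$ almost everywhere and $\mathbb E\,T_j(G)=Y_j$. From now on, let $j$ be random with law $p$ and independent of $G$. Since $\sum_j\tilde\mu_j=1$, the vector $T_j(G)$ is standard Gaussian.

**Step 2: the maps are close to translations.** Put $A=I-\nabla T_j(G)$, so that $0\preceq A\preceq I$. The law of total covariance and the Gaussian Poincaré inequality give
$$I-D=\mathbb E\operatorname{Cov}(T_j(G)\mid j)\preceq\mathbb E(I-A)^2\preceq I-\mathbb EA.$$
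Hence $\mathbb EA\preceq D$. By convexity and monotonicity in Lemma 6,
$$\mathbb E\,F\big((I-A/4)^2\big)\ge F\big((I-\mathbb EA/4)^2\big)\ge F(I-D/2).$$
Also $(I-A/4)^2+\frac7{16}A^2\preceq I$. Superadditivity therefore gives
$$\mathbb E\,F\big(\tfrac7{16}A^2\big)\le F(I)-F(I-D/2)\le qb^2C^q\ell^q.$$
Apply Pisier's inequality to $x\mapsto x-T_j(x)$, conditionally on $j$. Since $b^{2/q}=(24C)^{-q-1}$ and $2\pi q^{1/q}/\sqrt7\le4$,
$$\mathbb E\|G+Y_j-T_j(G)\|\le\frac\pi2\,\mathbb E\,\ell(A^2)\le\frac{2\pi}{\sqrt7}(qb^2)^{1/q}C\ell\le\frac{\ell}{6(24C)^q}.\tag{7}$$

**Step 3: iteration.** Let $N=\lceil(24C)^q\rceil$, and draw $j_1,\dots,j_N$ from $p$, independently of each other and of $G$. Put $G_0=G$ and $G_i=T_{j_i}(G_{i-1})$. Every $G_i$ is standard Gaussian, and $G_{i-1}$ is independent of $j_i$. Moreover,
$$\sum_{i=1}^NY_{j_i}=G_N-G_0+\sum_{i=1}^N(G_{i-1}+Y_{j_i}-G_i).$$
By (7), the right side has expected norm at most $3\ell$. The left side is a sum of independent centered copies of $Y$. The centered form of (2) gives $N^{1/q}\,\mathbb E\|Y\|\le6C\ell$, and so $\mathbb E\|Y\|\le\ell/4$. ∎

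## B Proofs of Proposition 9 and Corollary 10

*Proof of Proposition 9.* By the Maurey–Pisier theorem [MP76], a Banach space with no finite cotype contains almost isometric copies of every $\ell_\infty^N$. Since $\mathcal R$ is dense in $X$, there are $x_1,\dots,x_N\in\mathcal R$ with
$$\max_i|a_i|\le\Big\|\sum_ia_ix_i\Big\|\le2\max_i|a_i|.$$
Take $K=\operatorname{conv}\{\pm x_i\}$. Add $\sum_iu_ix_i$ to the reward, with the $u_i$ independent and uniform on $[-1/(2\delta),1/(2\delta)]$, and then optimize. A shift in $K$ changes the law of this noise by at most $\delta$ in total variation. By (1), $\mathrm{Opt}\le1/\delta$.

Extend the coordinate functionals to functionals $x_i^*$ on $X$ of norm at most $1$. If $Z$ covers $K$, then for $i\ne j$,
$$\operatorname{Var}\big[(x_i^*-x_j^*)(Z)\big]\ge\big((x_i^*-x_j^*)(x_i)\big)^2=1.$$
Sudakov's inequality gives $\mathbb E\|Z\|\ge\mathbb E\max_ix_i^*(Z)=\Omega(\sqrt{\ln N})$. ∎

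*Proof of Corollary 10.* Let $A_hr(s,a)=Q_h^{\pi_0}(s,a)-V_h^{\pi_0}(s)$ be the advantage function of $\pi_0$, which is linear in $r$. Put $N_h(f)=\sup_\pi\mathbb E_\pi|f(s_h,a_h)|$. Then
$$N_h(A_hr)\le\|r\|\le2\sum_{h'}N_{h'}(A_{h'}r).\tag{8}$$
The right inequality follows from $J_\pi(r)-J_{\pi_0}(r)=\sum_h\mathbb E_\pi A_hr(s_h,a_h)$. For the left one, compare two policies that follow $\pi$ before step $h$ and $\pi_0$ after it. At step $h$, one takes the best action for $Q_h^{\pi_0}$ and the other takes the worst.

Given functions $f_i$, put $\phi=(\sum_if_i^2)^{1/2}$. By Cauchy–Schwarz and concentrability, with $0/0=0$,
$$N_h(f_i)^2\le\kappa\,N_h(\phi)\,\mathbb E_{\pi_0}[f_i^2/\phi].$$
Summing gives $\sum_iN_h(f_i)^2\le\kappa N_h(\phi)^2$. Khintchine's inequality gives $N_h(\phi)\le\sqrt2\,\mathbb E\,N_h(\sum_i\varepsilon_if_i)$.

Apply these bounds to $f_i=A_hx_i$, for rewards $x_i$. By (8) and Minkowski's inequality,
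$$\Big(\sum_i\|x_i\|^2\Big)^{1/2}\le2H\sqrt{2\kappa}\ \mathbb E\Big\|\sum_i\varepsilon_ix_i\Big\|.\qquad∎$$

## C Proof of Theorem 11

**Algorithm 2 is well defined.** Assume that $\Lambda<\infty$. If no suitable $\nu$ exists, use a fixed one. Where a series diverges, take action $1$.

The square of the inner supremum defining $\chi_{h,\nu}$ equals $\sup_f[2P_hf(s,a)-2P_hf(s,a')-\int f^2d\nu]$, over a fixed countable family of simple functions. The condition on $(d_h,\nu)$ is therefore Borel. By the Jankov–von Neumann selection theorem [Kec95, Theorem 18.1], $\nu$ can be chosen as a universally measurable function of $d_h$. Gram–Schmidt on the same family supplies the basis.

We show by induction that $d_h$ is almost surely enforceable, so that a suitable $\nu$ exists. Condition on the first $h-1$ steps. For $d_h$-almost every $s$ we have $\chi_{h,\nu}(s)<\infty$. For such $s$, Parseval's identity gives, almost surely,
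$$\hat Q_h(s,a)=Q_h^*(s,a)-Q_h^*(s,1)+Z(s,a),\tag{9}$$
where $Z(s,a)$ is centered Gaussian with standard deviation at most $H^{3/2}\sigma\chi_{h,\nu}(s)$. If two actions have different transition laws, the difference of their noises is nondegenerate. By Fubini's theorem, almost surely the series converge and no such actions tie, for $d_h$-almost every $s$.

Call an action *wrong* at $s$ if its transition law differs from that of $\pi_h(s)$. Fix $\zeta>0$, and take $f$ to be a large multiple of a long partial sum of $\sum_iw_ie_i$. Then $f$ is bounded. Outside an exceptional set of $d_h$-measure at most $\zeta$, every wrong action $a$ satisfies $P_hf(s,a)\le P_hf(s,\pi_h(s))-1/\zeta$.

Let $r'$ enforce $d_h$ to accuracy $\zeta$. Consider the reward $(1+2\|f\|_\infty)r'+f$, with $f$ paid at step $h$, and a policy $\pi'$ of regret at most $1$ for it. By (1), $\pi'$ has regret at most $1$ for $r'$, so $\|d_h^{\pi'}-d_h\|_1\le\zeta$. It therefore meets the exceptional set with probability at most $2\zeta$.

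Changing only the rule of $\pi'$ at step $h$ gains at most $1$. So $\pi'$ takes a wrong action outside the exceptional set with probability at most $\zeta$. Hence $\|d_{h+1}^{\pi'}-d_{h+1}\|_1\le7\zeta$, and $d_{h+1}$ is enforceable.

**Upper bound.** For neighboring rewards, $W_h$ changes by at most $H$ in supremum norm. Its coefficient sequence has $\ell_2$-sensitivity at most $H$ for every $\nu$, so Proposition 3 gives privacy.

The regret equals $\sum_h\int[V_h^*(s)-Q_h^*(s,\pi_h(s))]\,d_h(ds)$. By (9), each integrand is at most $\max_aZ(s,a)-\min_aZ(s,a)$. Given the earlier steps, this has expectation at most $2\sqrt{2\ln m}\,H^{3/2}\sigma\chi_{h,\nu}(s)$. The expected regret is thus at most $4\sqrt{2\ln m}\,H^{5/2}\sigma\Lambda$, as claimed.

**Lower bound.** Let $M$ be private with expected regret at most $R>0$ on every reward. Fix $h$ and an enforceable law $d$ on $\mathcal S_h$. Consider the one-step MDP with initial law $d$ and kernel $P_h$. Its seminorm is
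$$\|f\|=\int\max_{a,a'}\big(P_hf(s,a)-P_hf(s,a')\big)\,d(ds).$$
By Corollary 10 it has cotype $2$ with constant $3\sqrt m$, so we set $b=1/(33\sqrt m)$. For small enough $c$, the condition on $\delta$ in Theorem 4 holds.

Let $r^{(j)}$ enforce $d$ to accuracy $1/j$. On input $f$, draw $\pi=M(jr^{(j)}+f)$ and return its rule at step $h$. This is a private mechanism for the one-step MDP. By (1), $\mathbb E\,\mathrm{Reg}(r^{(j)},\pi)\le(R+2\|f\|_\infty)/j$. Markov's inequality then gives
$$\mathbb E\|d_h^\pi-d\|_1\le(1+2R+4\|f\|_\infty)/j.$$
The one-step regret under $d_h^\pi$ is at most the total regret of $\pi$. The expected one-step regret under $d$ is therefore at most
$$R+2\|f\|_\infty(1+2R+4\|f\|_\infty)/j.$$

Identify $\mathcal S_{h+1}$ with a Borel subset of $\{0,1\}^{\mathbb N}$. Let $E_n$ consist of the functions on $\mathcal S_{h+1}$ that depend on the first $n$ digits, and let $K_n$ consist of its $\pm1$-valued elements. Taking $j$ large verifies (3) on $E_n$. By (4),
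$$\Gamma(K_n)\le R':=10^5\epsilon R/\min(b,b^3/\epsilon).$$

The little Grothendieck theorem [Pis12, Section 5] states that a positive semidefinite quadratic form bounded by $1$ on sign vectors is at most $\frac\pi2\sum_i\nu_if_i^2$, for some probability vector $\nu$. Apply it to $\Sigma^{-1}$, where $\Sigma$ is admissible for $K_n$ and $\ell(\Sigma)\le4R'/\pi$. Let $\nu_n$ be a probability measure with the resulting cell masses. Define $\chi_n$ like $\chi_{h,\nu_n}$, but with $f$ restricted to $E_n$.

For a linear functional $\varphi$ on $E_n$ and $Z\sim\mathcal N(0,\Sigma)$,
$$\mathbb E|\varphi(Z)|=\sqrt{2/\pi}\,\sup_{f^T\Sigma^{-1}f\le1}\varphi(f)\ \ge\ \frac2\pi\sup_{\int f^2d\nu_n\le1}\varphi(f).$$
Taking $\varphi(f)=P_hf(s,a)-P_hf(s,a')$ gives $\int\chi_n(s)\,d(ds)\le\frac\pi2\ell(\Sigma)\le2R'$.

Pass to a subsequence along which $\nu_n$ converges weakly to a probability measure $\nu$ on $\{0,1\}^{\mathbb N}$. Let $\chi_\infty=\liminf\chi_n$ along it. Whenever $\chi_\infty(s)<\infty$, every function $f$ of finitely many digits satisfies
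$$|P_hf(s,a)-P_hf(s,a')|\le\chi_\infty(s)\Big(\int f^2d\nu\Big)^{1/2}.$$
Such functions are dense in $L_2\big(\nu+P_h(\cdot\mid s,a)+P_h(\cdot\mid s,a')\big)$, so the inequality extends to all bounded Borel $f$. Apply it to functions that vanish outside $\mathcal S_{h+1}$. Moving the outside mass of $\nu$ into $\mathcal S_{h+1}$ only increases the right side, and we obtain $\chi_{h,\nu}\le\chi_\infty$.

Fatou's lemma gives $\int\chi_{h,\nu}(s)\,d(ds)\le2R'$. Since $h$ and $d$ were arbitrary, $\Lambda\le2R'$. Substituting $b=1/(33\sqrt m)$ proves the lower bound. ∎
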